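# Constant-Factor Optimal Energy for Generic Sparse Matrices on a Wafer-Scale Mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix–vector kernels on wafer-scale processors are assembled from Broadcasts and Reduces. We ask how much communication a whole kernel needs, and whether this way of assembling it is optimal. We measure energy, the total number of hops on a two-dimensional mesh. We assume exact arithmetic, preloaded coefficients and free local computation.

To every matrix $A$ whose inputs and outputs are placed on the mesh we associate a number $\Phi(A)$, computable in polynomial time. Every linear algorithm that applies $A$ to $B$ vectors needs energy at least $B\,\Phi(A)/4$. Over the reals, so does every differentiable algorithm. For every sparsity pattern and placement, we generate in polynomial time one round of Broadcasts followed by one round of Reduces. For almost all real values of the nonzeros, its energy is $O(B\,\Phi(A))$, which is optimal up to an absolute constant. Cut arguments cannot prove this, since they can lose a logarithmic factor.

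For arbitrary matrices, $\Phi(A)$ is within a constant factor of the least cost of describing $y=Ax$ by local linear equations. This extends the minimal trellis theorem from a row to the plane.

## 1 Introduction

### 1.1 Motivation

Luczynski et al. [14] proposed a method for designing collectives on the Cerebras Wafer-Scale Engine: model the cost, generate a schedule automatically, and certify it with a lower bound. They carried this out for a single Reduce on a row of processing elements (PEs). Both their generator and their lower bound rest on a recursion for the energy.

Their motivating applications are kernels such as GEMV. A kernel contains many collectives, and it does not prescribe their participants, because a product $A_{ij}x_j$ can be formed anywhere. An algorithm may also share partial results, exploit cancellation, or mix unrelated data in one message. We develop a generator and a matching lower bound for the whole kernel.

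### 1.2 Limitations of the State of the Art

In two dimensions, the energy bound of [14] charges one hop per PE and vector entry. On a row, it passes from scalars to vectors by taking energy to be additive over the entries. Additivity needs proof once messages may mix data. In general networks, mixing independent Broadcasts gains an unbounded factor [4].

Lower bounds for many simultaneous sums or Broadcasts are derived from cuts and lose logarithmic factors [4, 7]. Section 5.3 shows that this loss is inherent to cuts, even on a mesh. Tight bounds in the spatial computer model [10] concern worst-case instances, rather than a given matrix with a given placement.

### 1.3 Key Insights and Contributions

We view the pairs $(x,Ax)$ as a linear code whose coordinates lie on the mesh. The number $\Phi(A)$ is the least total diameter of a basis of this code, plus the same quantity for the dual code.

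1. **Algorithm.** For any sparsity pattern and placement, we generate a Broadcast-then-Reduce schedule. If the nonzero values are generic, its energy is $O(B\,\Phi(A))$ (Theorem 4.5).
2. **Lower bound.** For every matrix over every field, exact linear algorithms need energy at least $B\,\Phi(A)/4$ (Theorem 5.2). The generated schedule is therefore optimal up to a constant on each generic instance. The proof compares two offset grids, so that the contributions of all length scales telescope.
3. **Arbitrary matrices.** For every matrix, the cheapest description by local linear equations costs $\Theta(\Phi(A))$ (Theorem 6.2). Over the reals, this yields algorithms of arbitrary accuracy with energy $O(\Phi(A))$ per vector once $B$ is large (Corollary 6.3).

### 1.4 Limitations of the Proposed Approach

We optimize total energy. We do not optimize contention, depth, memory or the load of the busiest link, so we make no claim about optimal cycle counts. The constants in the general upper bounds are large, and we report no experiments. For non-generic matrices, we leave open whether an exact algorithm always attains $O(\Phi(A))$.

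## 2 Background

### 2.1 Linear Collectives

A *linear collective* is a matrix $A$ over a field $\mathbb F$, together with a placement of its columns (*inputs*) and rows (*outputs*) on PEs. A PE may hold any number of each. The PE of input $j$ starts with $x_j$, and the PE of output $i$ must obtain $(Ax)_i$.

A Reduce is a row of ones, a Broadcast is a column of ones, and an AllReduce is a square of ones. Running several collectives on independent data corresponds to their direct sum. In particular, vector length $B$ corresponds to $A^{\oplus B}$.

### 2.2 The Mesh

The $P$ PEs form a rectangle in $\mathbb Z^2$, with links between horizontal and vertical neighbours. Distances, diameters and minimum spanning tree weights (MST) refer to the $\ell_\infty$ metric. Two PEs at distance $d$ are joined by a path of at most $2d$ links.

We draw our constructions in $\mathbb Z^2$ and then move every point to the nearest point of the rectangle. This fixes all PEs, preserves connectivity and intersections, and increases no length.

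## 3 Performance Model

**Algorithms.** An algorithm is a finite sequence of hops. A hop carries one field element over one link. Its value is a fixed linear combination of the sender's inputs and of values the sender received earlier. Outputs are formed in the same way. As in [14], the *energy* is the number of hops. We write $E^\star(A)$ for the least energy needed to compute $A$ exactly.

Over the reals, linearity is no restriction. The argument goes back to Abelson [1].

**Lemma 3.1.** *Suppose a program computes $x\mapsto Ax$ on a nonempty open set of real inputs, using there a fixed sequence of $E$ hops and differentiable local functions. Then $E\ge E^\star(A)$.*

*Proof.* Fix an input in the open set, and replace each local function by its derivative in that run. By the chain rule, the resulting linear algorithm computes $A$. ∎

This covers programs of bounded length that use arithmetic and comparisons, because one of their finitely many branches is taken on an open set.

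**Realizations.** Let $C$ be a linear code whose coordinates are placed on PEs. A *realization* of $C$ [9] places *state variables* on the links. Each PE imposes homogeneous linear equations on its own coordinates and on the states of its links. The solutions, restricted to the coordinates, must form exactly $C$. The *cost* is the number of state variables.

The code of a matrix is $C(A)=\{(x,Ax)\}$. An algorithm of energy $E$ is a realization of $C(A)$ of cost $E$, with one state per hop. A general realization need not give an order in which to compute its states.

**Extent.** The diameter of a vector is the diameter of its support on the mesh. Let $C_{\le r}$ be the span of the codewords of diameter at most $r$, and define

$$g(r)=\dim C-\dim C_{\le r},\qquad W(C)=\sum_{r=0}^{\infty}g(r).$$

Every basis has at least $g(r)$ vectors of diameter greater than $r$. A basis chosen greedily by diameter has exactly that many. Thus the *extent* $W(C)$ is the least total diameter of a basis. It is computable in polynomial time, since the codewords supported in a square form a kernel. For $C=C(A)$, put

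$$\Phi(A)=W(C)+W(C^\perp).$$

Up to signs, $C^\perp$ is $C(A^{\mathsf T})$. Both terms are needed: a Broadcast to an entire $n\times n$ mesh has $W(C)=n-1$ and $W(C^\perp)=n^2-1$.

Projecting a codeword of a direct sum onto one summand cannot enlarge its support. Hence $g$, $W$ and $\Phi$ are additive over direct sums.

We use the *scales* $\mathcal R=\{0,1,2,4,\dots\}$ with weights $\omega(r)=\max(r,1)$. Since $g$ is nonincreasing,

$$\sum_{r\in\mathcal R}\omega(r)g(r)\le 2W(C),\qquad\text{and}\qquad \sum_{r\in\mathcal R,\ r<s}\omega(r)=s\ \text{ for } s\in\mathcal R. \tag{1}$$

| Symbol | Description |
|---|---|
| $P$, $B$ | Number of PEs, vector length |
| $E^\star(A)$ | Least energy of an exact algorithm |
| $g(r)$ | Codimension of the span of the codewords of diameter at most $r$ |
| $W(C)$ | Least total diameter of a basis of $C$ |
| $\Phi(A)$ | $W(C(A))+W(C(A)^\perp)$ |

## 4 Sparse Matrices

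Write $i\sim j$ if $A_{ij}\ne0$. We give every input and every output a connected subgraph containing its PE, called its *net*. The nets of $i$ and $j$ must meet whenever $i\sim j$.

The schedule then has two rounds. First, each $x_j$ is broadcast over its net, and each product $A_{ij}x_j$ is formed at one common PE. Second, each output is reduced over its net. The energy per vector is at most the total length of the nets.

### 4.1 Radii

A *piece* $(i,Z)$ consists of an output $i$ and a nonempty set $Z$ of inputs adjacent to it. It defines the functional $\sum_{j\in Z}A_{ij}x_j$. A family of pieces is *disjoint* if no entry of $A$ occurs twice. It has *distinct representatives* if a different input can be chosen from each piece.

Call $A$ *generic* if every disjoint family with distinct representatives is linearly independent, and the same holds for $A^{\mathsf T}$. For each such family, the minor on the representatives is a nonzero polynomial in the entries [8]. There are finitely many families. So almost all real matrices with a given pattern are generic.

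In this section $A$ is generic, $C=C(A)$ and $W=W(C)$.

**Lemma 4.1.** *Let $X$ be a set of input vectors, and let $J$ be the union of their supports. Every disjoint family of pieces that lie in $J$ and vanish on $X$ has distinct representatives.*

*Proof.* Otherwise, take a minimal subfamily violating Hall's condition. It has $m\ge2$ pieces, and their union $J'$ has fewer than $m$ inputs. Any $m-1$ of the pieces have distinct representatives, so they are independent. They therefore span all functionals on $J'$. Then every vector of $X$ vanishes on $J'$, contradicting $\emptyset\ne J'\subseteq J$. ∎

The *radius* $r_j$ of input $j$ is the least $r\in\mathcal R$ such that some codeword of diameter at most $r$ has $x_j\ne0$.

The radii depend only on the pattern and the placement. Indeed, the codewords supported in a square $Q$ correspond to the kernel of the submatrix with inputs in $Q$ and outputs outside $Q$. Some kernel vector has $x_j\neq0$ exactly when deleting column $j$ preserves the rank. By genericity, these ranks are sizes of maximum matchings.

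Fix an output $i$ and a scale $r$. Form a graph on $\{i\}\cup\{j\sim i:r_j\le r\}$ by joining indices at distance at most $r$. Call the components that do not contain $i$ *islands*, and let $\kappa_i(r)$ be their number.

**Lemma 4.2.** *For every $r\in\mathcal R$,*

$$|\{j:r_j>r\}|+\sum_i\kappa_i(r)\le g(r).$$

*Proof.* Consider a codeword $(x,Ax)$ of diameter at most $r$. All inputs in its support have radius at most $r$. Suppose that its support meets an island $Z$ of $i$. Then every neighbour of $i$ in the support lies in $Z$, and $i$ itself is not in the support. So the piece $(i,Z)$ has value $(Ax)_i=0$. If the support misses $Z$, the value is also zero.

By Lemma 4.1, the islands of all outputs have distinct representatives, so their functionals are independent. They remain independent after adding the functionals $x_j$ with $r_j>r$, which involve other inputs. All these functionals vanish on $C_{\le r}$. ∎

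Together with (1), this gives

$$\sum_j r_j\le2W,\qquad \sum_i\sum_{r\in\mathcal R}\omega(r)\kappa_i(r)\le2W. \tag{2}$$

### 4.2 Trees

The tree of output $i$ only has to approach each neighbour $j$ to within $8r_j$. We select its terminals greedily. Start with $K_i=\{i\}$ and scan the neighbours of $i$ by nondecreasing radius. Add $j$ if every current member of $K_i$ is at distance greater than $8r_j$ from it.

Once scanned, each neighbour $j$ has a *proxy* in $K_i$ within distance $8r_j$. Members of $K_i$ are their own proxies.

**Lemma 4.3.** $\displaystyle\sum_i\sum_{j\in K_i\setminus\{i\}}r_j\le18W$.

*Proof.* Fix a scale $r\ge1$ and partition the PEs into $r\times r$ tiles. For a tile $Q$, take all codewords of diameter at most $r$ whose support meets $Q$. Let $X_Q$ be their input parts, and let $J_Q$ be the union of the supports of these parts.

Consider a pair $(i,j)$ with $j\in K_i$, $r_j=r$ and $j$ located in $Q$. Each output occurs in at most one such pair. All the codewords above lie within distance $2r$ of $j$, whereas $i$ is farther than $8r$ from $j$. Hence the piece formed by the neighbours of $i$ in $J_Q$ vanishes on $X_Q$. It is nonempty because it contains $j$. By Lemma 4.1, these pieces have distinct representatives.

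Let $j'$ represent the pair $(i,j)$. Then $r_{j'}\le r$. If $r_{j'}<r$, then $j'$ was scanned before $j$. Its proxy would be within $4r+2r$ of $j$, so $j$ would not have been added. Thus $r_{j'}=r$.

An input belongs to $J_Q$ for at most nine tiles. So the selected pairs of radius $r$ number at most $9\,|\{j:r_j=r\}|$. Multiply by $r$, sum, and apply (2). ∎

**Lemma 4.4.** $\displaystyle\sum_i\operatorname{MST}(K_i)\le340W$.

*Proof.* Let $c_t$ count the components of $K_i$ when points at distance at most $t$ are joined. By Kruskal's algorithm, $\operatorname{MST}(K_i)=\sum_{t\ge0}(c_t-1)$.

Replacing indices by their proxies turns each edge of the island graph at scale $r$ into a step of length at most $17r$. Therefore

$$c_{17r}-1\le\kappa_i(r)+|\{j\in K_i\setminus\{i\}:r_j>r\}|.$$

Use this bound for the $17\omega(r)$ thresholds starting at $17r$. These ranges cover all $t\ge0$. By (1), (2) and Lemma 4.3, the total over all outputs is at most $17(2W+18W)$. ∎

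### 4.3 The Generated Schedule

Apply the same construction to $A^{\mathsf T}$. This gives each output $i$ a radius $r_i$ and each input $j$ a terminal set $K_j$. The net of an input or output $v$ consists of:

- a minimum spanning tree of $K_v$, routed along shortest mesh paths;
- the square loop at distance exactly $8r_v$ from $v$;
- the horizontal and vertical segments through $v$, extended to that loop.

If $r_v=0$, the loop is the PE of $v$.

**Theorem 4.5.** *For every sparsity pattern and placement, these nets can be generated in polynomial time. The resulting schedule is correct for all values of the nonzeros. If $A$ is generic, its energy on $B$ vectors is $O(B\,\Phi(A))$.*

*Proof.* The construction uses only matchings and minimum spanning trees. By (2) and Lemma 4.4, applied to $A$ and $A^{\mathsf T}$, the nets have total length $O(\Phi(A))$.

It remains to show that the required nets meet. Let $i\sim j$ be at distance $d$.

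If $d\ge8r_j$, then $i$ lies on or outside the loop of $j$. The tree of $i$ also contains the proxy of $j$, which lies on or inside that loop. So the tree meets the loop. The case $d\ge8r_i$ is symmetric.

Otherwise $d<8\min(r_i,r_j)$, and the horizontal segment of $j$ meets the vertical segment of $i$. ∎

The routes can also be made short. Every finite metric space with a root has a spanning tree of weight at most three times the minimum that at most doubles all distances from the root. Such a tree is computable in polynomial time [12]. Apply this to the PEs of each net, under the hop metric.

Let $L$ be the largest distance between indices $i\sim j$. Every row and column gives a codeword of diameter at most $2L$, so all radii are at most $4L$. Every chain of dependent hops now has length $O(L)$. Any algorithm has a chain of length at least $L$.

## 5 Lower Bound

We now allow any code over any field.

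### 5.1 Two Offset Grids

Fix a realization of $C$ of cost $E$, and let $\mathcal B$ be its solution space. For a set $S$ of links, let $\mathcal B_S$ be the subspace on which all states on $S$ vanish. Put $h(S)=\dim\mathcal B-\dim\mathcal B_S$. This is at most the number of states on $S$. The *cells* of $S$ are the components left after deleting $S$ from the mesh.

**Lemma 5.1.** *If all cells of $S$ and of $S'$ have diameter at most $r$, then*

$$h(S)+h(S')-h(S\cup S')\ge g(r).$$

*Proof.* Take a solution in $\mathcal B_S$ and a cell $Q$ of $S$. Setting everything outside $Q$ to zero gives another solution: the PEs in $Q$ see unchanged values, and all other PEs see zeros. Hence the codeword of the original solution is a sum of codewords supported in single cells. It therefore lies in $C_{\le r}$.

The same holds for $S'$. So $\mathcal B_S+\mathcal B_{S'}$ lies in the preimage of $C_{\le r}$, which has codimension $g(r)$ in $\mathcal B$. Since $\mathcal B_S\cap\mathcal B_{S'}=\mathcal B_{S\cup S'}$, the codimension of $\mathcal B_S+\mathcal B_{S'}$ is the left-hand side. ∎

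The union of two offset grids is a grid of half the spacing. The negative term at one scale therefore cancels a positive term at the next finer scale.

**Theorem 5.2.** *Every realization of $C$ has cost at least $\frac12\max\{W(C),W(C^\perp)\}$. Consequently, for every matrix $A$ and every $B$,*

$$E^\star(A^{\oplus B})\ge B\,\Phi(A)/4.$$

*Proof.* For $k\ge0$ and $0\le a<2^k$, let $S_{k,a}$ contain the links that change one coordinate from $t$ to $t+1$, where $t\equiv a\pmod{2^k}$. Its cells have diameter at most $2^k-1$. For fixed $k$, these sets partition the links, so

$$U_k:=\sum_a h(S_{k,a})\le E.$$

Moreover, $S_{k,a}=S_{k+1,a}\cup S_{k+1,a+2^k}$. Summing Lemma 5.1 over these $2^k$ pairs gives

$$U_{k+1}-U_k\ge2^k\,g(2^{k+1}-1).$$

The lemma with $S=S'=S_{0,0}$ gives $U_0\ge g(0)$. Since $g$ is nonincreasing,

$$W(C)\le g(0)+\sum_{k\ge0}2^{k+1}g(2^{k+1}-1)\le U_0+2\sum_{k\ge0}(U_{k+1}-U_k)\le2E.$$

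The dual code has a realization of the same cost [9]. To see this, note that a functional on the coordinates vanishes on $C$ exactly when it is a sum of local equations whose state coefficients cancel on every link. Take these coefficients, read at one fixed end of each link, as the new states. Each PE requires that its coordinates and its suitably signed states are the coefficients of a linear combination of its old equations. This realizes $C^\perp$, so $W(C^\perp)\le2E$.

The last claim follows from the additivity of $\Phi$. ∎

**Corollary 5.3.** *For every generic $A$, every placement and every $B$,*

$$E^\star(A^{\oplus B})=\Theta(B\,\Phi(A)),$$

*with absolute constants. The schedule of Theorem 4.5 attains this bound.*

Some assumption on the values is necessary for a schedule that sees only the pattern. Place one input and one output on each PE of an $n\times n$ mesh. The all-ones matrix needs energy $O(n^2)$. A generic dense matrix has rank $\Omega(n^2)$ across each of $\Omega(n)$ disjoint cuts, so it needs $\Omega(n^3)$.

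### 5.2 Concurrent Collectives

When the participants of each collective are prescribed, the constants are small.

**Corollary 5.4.** *Consider any collection of Reduces on independent data, with arbitrary participants and vector lengths. Running each along a minimum spanning tree of its participants uses at most 4 times the optimal energy. For a mixture of Reduces, Broadcasts and AllReduces, the factor is at most 8.*

*Proof.* The code of a scalar Reduce on a set $Y$, root included, is defined by one equation involving all coordinates. Join the points of $Y$ at distance at most $r$. Then $C_{\le r}$ consists of the vectors that satisfy this equation on each component separately. So $g(r)$ is the number of components minus one, and $W(C)=\operatorname{MST}(Y)$. The tree uses at most $2\operatorname{MST}(Y)$ hops. Additivity and Theorem 5.2 give the factor 4. Broadcasts follow by duality.

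In a mixture, run each AllReduce as a Reduce followed by a Broadcast. By zeroing inputs and ignoring outputs, any algorithm for the mixture yields one for all the Reduces and one for all the Broadcasts. Each of the two parts therefore costs at most 4 times the optimum. ∎

### 5.3 Comparison with Cut Bounds

For a collection of scalar Reduces, every cut must carry at least one value for each Reduce that it splits. The *cut bound* is the least total fractional link load that meets all these requirements.

**Lemma 5.5.** *There are collections of Reduces with cut bound $O(P)$ and optimal energy $\Omega(P\log P)$.*

*Proof.* Take an $n\times n$ mesh with $n=4^m$. For $1\le k<m$, consider the points whose coordinates are both odd multiples of $2^{k-1}$. Group them by their residues modulo $4^k$. This gives $4^k$ groups, each a lattice of spacing $4^k$, with total MST weight $n^2-16^k$. Run one Reduce on every group. By Theorem 5.2, the energy is $\Omega(n^2m)$.

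We show that a cut of $p$ links splits $O(p)$ groups, so that a constant load on every link suffices. Every cut is a disjoint union of minimal cuts, and a group it splits is split by one of them. We may therefore assume that both sides are connected. There are fewer than $n$ groups, so we may also assume $p<n$.

Then some row and some column contain no cut link, and both lie on the same side. Every row or column that meets the other side contains a cut link. So that side fits in a $p\times p$ square.

For $2^{k-1}\le p$, this square meets at most $\min(4^k,\,9p^2/4^k)$ groups of index $k$. These numbers sum to $O(p)$. The square contains at most one point from all larger indices together. ∎

## 6 Arbitrary Matrices

We show that Theorem 5.2 is tight for realizations of every code. The obstacle is that a basis vector of diameter $r$ may occupy about $r^2$ PEs, while its budget is $O(r)$ links. We use shorter basis vectors to clear most of its support.

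### 6.1 Thin Bases

Take bases $\{G_k\}$ of $C$ and $\{H_j\}$ of $C^\perp$ of least total diameter. Round each diameter up to a scale in $\mathcal R$, and call the result the *level* of the vector. Write $\lambda_k$ for the level of $G_k$, and $G_{ik}$ for its entry at coordinate $i$. Put $\Phi=W(C)+W(C^\perp)$. The levels sum to at most $2\Phi$.

Choose a set $I$ of coordinates on which the $G_k$ form an invertible matrix. The $H_j$ then form an invertible matrix on the complement $J$.

Fix an offset $(a,b)\in\mathbb Z^2$. For a scale $r\ge1$, the *$r$-lines* are the columns congruent to $a$ and the rows congruent to $b$ modulo $r$. They divide the plane into half-open *$r$-tiles*. Every $r$-line is also an $s$-line for each scale $1\le s\le r$.

**Lemma 6.1.** *We can choose the offset, assign a scale $\rho_i$ to each coordinate, and modify both bases while keeping their assigned levels, so that:*

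1. *$\sum_i\rho_i=O(\Phi)$, and each vector of level $r$ has diameter at most $2r$.*
2. *Suppose some $G_k$ of level $r$ is nonzero at $i\in I$, or some $H_j$ of level $r$ is nonzero at $i\in J$. If $\rho_i<r$, then $\rho_i\ge1$ and $i$ is within distance $\rho_i$ of an $r$-line.*

*Proof.* We treat $\{G_k\}$ and $I$. The other basis is handled identically, with the same offset.

Fix a scale $r\ge1$, no larger than the largest level. Call an original basis vector *inner* if its level is below $r$ and it lies in one $r$-tile. Otherwise call it *outer*.

Expand the determinant on $I$ along the outer vectors. Some term of this Laplace expansion is nonzero. So there is a set $R_r\subseteq I$ such that the outer vectors are invertible on $R_r$ and the inner vectors are invertible on $I\setminus R_r$. In particular, $R_r$ can be matched to the outer vectors, with each coordinate in the support of its partner.

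A coordinate matched to $G_k$ receives the *request* $\min(r,\lambda_k)$. Let $\rho_i$ be the largest request that $i$ receives over all scales, or zero if it receives none.

Choose the offset uniformly modulo the largest level. A vector of level $\lambda$ makes requests totalling at most $2\lambda$ at the scales $r\le\lambda$. At a scale $r>\lambda$, it is outer with probability at most $2\lambda/r$. These scales add at most $2\lambda$ in expectation. Thus some offset gives $\sum_i\rho_i\le8\Phi$ for both bases together.

On $I\setminus R_r$, the inner vectors form an invertible matrix that is block diagonal by tiles. From each vector of level $r$, subtract the combination of original inner vectors that agrees with it on $I\setminus R_r$. Only tiles that it already meets are affected, so its diameter is now at most $2r$. Only vectors of lower level are subtracted, so the result is a basis.

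Finally, suppose the new vector is nonzero at $i\in I$ and $\rho_i<r$. Then $i\in R_r$, and its partner has level at most $\rho_i$. That partner is outer, so it meets two $r$-tiles. This proves the second claim. ∎

### 6.2 The Realization

**Theorem 6.2.** *For every linear code $C$ placed on the mesh, the least cost of a realization is $\Theta\bigl(W(C)+W(C^\perp)\bigr)$. A realization of this cost can be found with polynomially many field operations.*

*Proof.* The lower bound is Theorem 5.2. For the upper bound, use the bases of Lemma 6.1, and locate each basis vector at a point of its support.

*Variables and equations.* Each has a level and a location. The coordinate $v_i$ has level zero. For each $G_k$, introduce a coefficient $c_k$ with the level and location of $G_k$. For each scale $s\le\rho_i$, introduce a variable $v_i^s$ of level $s$, located at $i$. It will represent

$$v_i-\sum_{\lambda_k\le s}G_{ik}c_k. \tag{3}$$

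We impose three kinds of equations.

**(a)** For each $s\le\rho_i$, at level $s$ and location $i$,

$$v_i^s=v_i^{s^-}-\sum_{\lambda_k=s}G_{ik}c_k.$$

Here $s^-$ is the preceding scale, and $v_i^{0^-}$ means $v_i$.

**(b)** For each $i\in I$, at level $\rho_i$ and location $i$,

$$v_i^{\rho_i}=\sum_{\lambda_k>\rho_i}G_{ik}c_k.$$

**(c)** For each $H_j$, at its level $r$ and its location, $\sum_i(H_j)_i\,u_i=0$, where $u_i$ abbreviates

$$u_i=\begin{cases}
v_i^r&\text{if }\rho_i\ge r,\\[2pt]
\sum_{\lambda_k>r}G_{ik}c_k&\text{if }\rho_i<r\text{ and }i\in I,\\[2pt]
v_i^{\rho_i}-\sum_{\rho_i<\lambda_k\le r}G_{ik}c_k&\text{if }\rho_i<r\text{ and }i\in J.
\end{cases}$$

*Correctness.* Equations (a) give each $v_i^s$ the value (3). Equations (b) then say that $v$ agrees with $\sum_kc_kG_k$ on $I$. So in all three cases, $u_i$ equals (3) with $s=r$. Since $H_j$ is orthogonal to every $G_k$, equation (c) says that $H_j\cdot v=0$. Thus every solution has $v\in C$. Conversely, every codeword extends to a solution, with $c$ its coefficient vector.

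*Nets.* A variable or equation of level $s\ge1$ receives a net consisting of the parts of the $s$-lines within distance $3s$ of its location, together with a shortest path from the location to those lines. This net is connected and has length $O(s)$. At level zero, the net is the location itself. By Lemma 6.1, the total length is $O(\Phi)$.

Nets of levels $1\le s\le r$ meet whenever some point on an $r$-line is within $3s$ of the first location and within $3r$ of the second. In particular, two nets of level $s$ meet if their locations are within $2s$. The latter also holds for $s=0$.

We check that the net of each equation meets the nets of all its variables.

- In (a), and in the first case of (c), each variable either shares the equation's location, or has the same level and lies within twice that level of it.
- In (b), Lemma 6.1 gives a point on a $\lambda_k$-line within $\rho_i$ of $i$. It is within $3\lambda_k$ of $c_k$.
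- In the second case of (c), the same point is also within $3r$ of the equation.
- In the third case of (c), Lemma 6.1 applied to $H_j$ gives a point on an $r$-line within $\rho_i$ of $i$. It is within $3r$ of the equation, within $\rho_i$ of $v_i^{\rho_i}$, and within $3\lambda_k$ of each $c_k$ that occurs.

Now copy each variable along a spanning tree of its net. Accumulate each equation along a spanning tree of its net, adding each term at a PE shared with the corresponding variable. Each tree uses one state per link. Variables confined to a single PE are eliminated locally. The result is a realization of cost $O(\Phi)$.

For the running time, we can try all offsets. Each $R_r$ is a common basis of two linear matroids, so matroid intersection finds it in polynomial time [17]. ∎

### 6.3 Long Vectors

This realization may contain feedback. Over the reals, we can unroll the feedback along the vector, at the price of an arbitrarily small perturbation. The idea reverses the diagonalization used in parallel-in-time integration [15].

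**Corollary 6.3.** *Let $A$ be any real matrix and let $\delta>0$. For every $B$, there is an algorithm that maps $x^{(1)},\dots,x^{(B)}$ to $A_1x^{(1)},\dots,A_Bx^{(B)}$, where $\|A_b-A\|\le\delta$ for all $b$. Its energy is $O(B\,\Phi(A))+K$, where $K$ depends on neither $B$ nor $\delta$.*

*Proof.* In Theorem 6.2, let $I$ be the set of inputs. Equations (a)–(c) then form a square system $Mw=Ux$, whose unknowns $w$ include the outputs. For $x=0$ the only solution is zero, so $M$ is invertible.

Since $\det M\neq0$, we can match every equation to an unknown occurring in it. Order the equations accordingly, and put $\Lambda=\mathrm{Id}-M$. The map $w\mapsto\Lambda w+Ux$ takes energy $O(\Phi(A))$: broadcast the unknowns over their nets, reduce the equations over theirs, and send each residual to its matched unknown.

Choose distinct numbers $z_1,\dots,z_B$ close to 1. Then each $\mathrm{Id}-z_b\Lambda$ is invertible, and the output rows $A_b$ of $(\mathrm{Id}-z_b\Lambda)^{-1}U$ are within $\delta$ of $A$.

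Write $\chi(z)=\prod_b(z-z_b)=\sum_t\chi_tz^t$. The PEs locally interpolate a polynomial $x(z)=\sum_{t<B}x_tz^t$ with $x(z_b)=x^{(b)}$. Given a vector $\sigma$, run the recurrence

$$w_{-1}=0,\qquad w_t=\Lambda w_{t-1}+Ux_t-\chi_t\sigma\quad(0\le t<B).$$

If $\Lambda w_{B-1}=\sigma$, then $w(z)=\sum_tw_tz^t$ satisfies

$$(\mathrm{Id}-z\Lambda)\,w(z)=Ux(z)-\chi(z)\sigma.$$

Evaluating locally at $z_b$ then gives the required outputs.

To find $\sigma$, first run the recurrence with $\sigma=0$, and let $\sigma_0$ be the resulting value of $\Lambda w_{B-1}$. Unrolling the recurrence turns the condition $\Lambda w_{B-1}=\sigma$ into

$$\prod_b(\mathrm{Id}-z_b\Lambda)\,\sigma=\sigma_0.$$

Gather $\sigma_0$ at one PE, solve this system, and scatter $\sigma$. The energy $K$ of this step is independent of $B$ and $\delta$. Then run the recurrence again. The two runs take energy $O(B\,\Phi(A))$. ∎

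### 6.4 Discussion

An invertible matrix and its inverse have the same code, and hence the same $\Phi$. A nearest-neighbour stencil with a bounded number of unknowns per PE has $\Phi=O(P)$ by Theorem 5.2. If it is invertible, Corollary 6.3 applies its inverse to any accuracy with amortized energy $O(P)$, regardless of its condition number.

This construction relies on exact arithmetic and is not numerically stable. Theorem 5.2 concerns exact computation, so we do not claim that Corollary 6.3 is optimal among approximate algorithms.

## 7 Related Work

### 7.1 Collectives and Sparse Kernels

The energy measure comes from the spatial computer [10], and the pairing of a generator with a lower bound follows [14]. Recent work derives bandwidth-optimal schedules for standard collectives on general networks [3, 19]. Computing a sparse product by distributing the inputs and then combining partial sums is standard, and hypergraph models describe its communication volume [6]. Corollary 5.3 compares such schedules with all linear algorithms.

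### 7.2 Network Coding

Coding does not reduce the cost of point-to-point messages in Euclidean space [18]. On planar networks, it can increase their throughput, but only by a bounded factor [16]. The closest results to Corollary 5.4 are the direct-sum theorem of Chattopadhyay and Rudra [7] and the multicast bound of Braverman and He [4]. Both apply to general networks and nonlinear protocols, and both lose logarithmic factors.

### 7.3 Codes on Graphs

On a row, the least realization cost is exactly $W(C)=W(C^\perp)$. This is the minimal trellis theorem [13]. Forney [9] introduced normal realizations on general graphs and proved the duality we use. Kashyap [11] derived cut-based lower bounds for graphs with cycles.

Partitioning a local code into cells at one scale appears in Bravyi, Poulin and Terhal [5]. Our lower bound makes the contributions of different scales add. The randomly shifted tiles of Section 6 follow Arora [2].

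## 8 Conclusion

For every sparsity pattern and placement, and for almost all real values, one round of Broadcasts and one round of Reduces minimize energy up to a constant factor. The optimum is described by short bases of a code and its dual. The same quantity determines the realization cost of every linear code on the mesh, again up to a constant.

Two questions remain. Can every matrix be applied exactly with energy $O(\Phi(A))$? And is there an equally tight description of the load on the busiest link?
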